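# A Short Proof of Near-optimal Value of Information in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which variables of a graphical model to observe on a limited budget is a basic task in sensing and diagnosis. Krause and Guestrin showed that greedy selection with sampled entropies attains information gain $(1-1/e)OPT-\varepsilon$ with high probability, both for unit costs and, after partial enumeration, for general costs. We give a shorter, self-contained proof for the same algorithms. Earlier analyses of partial enumeration start from the most *valuable* members of an optimal set. We take its three most *expensive* members and average over the three pairs among them, and the guarantee reduces to $e\le 3$. Sampling errors are absorbed by a single shift of the target value. As a by-product, the sample size is bounded independently of the magnitude of the costs.

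## 1 Introduction

When measurements are costly, one has to decide in advance which of them are worth taking. Suppose, for example, that we monitor the water quality of a lake. A probe at the shore is cheap, a probe on a buoy is expensive, and neighboring probes report much the same thing. We would like an affordable set of probes that leaves as little uncertainty about the lake as possible.

Krause and Guestrin [7] proved that this problem can be solved nearly optimally if the sensors are conditionally independent given the quantities of interest. Their main result [7, Theorems 11 and 12] states that two randomized greedy algorithms, one for unit costs and one for general costs, achieve information gain at least $(1-1/e)OPT-\varepsilon$ with probability $1-\delta$. For the optimization step, they appeal to the theorems of Nemhauser *et al.* [10] and Sviridenko [11], the latter building on Khuller *et al.* [6]. Both arguments must then be adapted to inexact gains, which in the budgeted case is left to a separate report [8].

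Sviridenko's algorithm runs the greedy rule from every seed of three elements. Feldman *et al.* [2] and Kulik *et al.* [9] showed that two elements suffice, and Jiang *et al.* [5] recently obtained faster algorithms with longer analyses. The simplest proof we know is that of Feldman *et al.* [2, Lemmas 4–6], which assumes exact function values. It has four steps:

1. Choose a most valuable pair in the optimal set, and pass to the residual instance.
2. Find the first moment at which an optimal element no longer fits, treating separately the runs in which this never happens.
3. Solve the greedy recurrence up to that moment.
4. Use the maximality of the pair to bound the value of the element that did not fit.

In this paper, we keep the third step and replace the other three by a count. Take the three most expensive members of the optimal set. Give up any one of them, and seed the greedy rule with the other two. The budget freed in this way keeps all remaining optimal elements affordable for as long as the recurrence needs them. Over the three choices, the contribution of each element is lost once, with weight $1-1/e$, and gained twice, with weight $1/e$. Since $2/e\ge 1-1/e$, the *average* of the three runs meets the guarantee.

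We also apply the recurrence to the algorithm's own estimate of its progress, so that no error term has to be carried from step to step. A single lemma then covers unit and general costs, with exact or sampled entropies. We recover the result of [7] in full. Seeds of size two are allowed, and the budget $L$ in the running time is replaced by $\min(L,n)$, where $n$ is the number of observable variables.

Several ingredients are known. The submodularity of information gain and the sampling scheme come from [7]. The recurrence is due to Nemhauser *et al.* [10] and, with costs, to Wolsey [13]. For unit costs and exact entropies, our argument is just the classical one. Measuring the greedy set against the optimum less one element, and paying for that element by means of $e\le3$, appears in [2, 9]. Setting aside the costliest remaining element is used in [5, 9, 12, 14]. Our leave-one-out count is of the kind familiar from Han's inequality [3]. Our contribution is to choose the seeds by cost alone and average over them, and to treat the sampling errors by a shift. The hardness theorem of [7] is a separate result, which we do not revisit.

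## 2 The observation selection problem

Let $\mathcal V$ be a finite set of random variables with finite domains, partitioned into variables of interest $\mathcal U$ and sensors $\mathcal S$. As in [7], we assume that the variables in $\mathcal S$ are mutually independent given $\mathcal U$. The *information gain* of $\mathcal A\subseteq\mathcal V$ is

$$F(\mathcal A)=H(\mathcal U)-H(\mathcal U\setminus\mathcal A\mid\mathcal A)=I(\mathcal U;\mathcal A).$$

The joint entropy criterion $F(\mathcal A)=H(\mathcal A)$ is the special case $\mathcal S=\emptyset$.

Observations are chosen from a set $\mathcal W\subseteq\mathcal V$ of $n\ge2$ variables. Each $X\in\mathcal W$ has a positive integer cost $c(X)$, and $c(\mathcal A)=\sum_{X\in\mathcal A}c(X)$. Given a positive integer budget $L$, we call $\mathcal A\subseteq\mathcal W$ *feasible* if $c(\mathcal A)\le L$. We write $OPT$ for the largest information gain of a feasible set. No feasible set has more than

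$$k=\min(L,n)$$

members. In the *unit-cost* case all costs equal one, and in the *budgeted* case they are arbitrary.

## 3 Submodularity of information gain

For $X\notin\mathcal A$, let $\Delta(X\mid\mathcal A)=F(\mathcal A\cup X)-F(\mathcal A)$ denote the marginal gain of $X$. The following facts are from [7]. We prove them, like all other numbered statements, in the Appendix.

**Proposition 1.** *We have $F(\emptyset)=0$ and*

$$\Delta(X\mid\mathcal A)=H(X\mid\mathcal A)-H(X\mid\mathcal U).\tag{3.1}$$

*This quantity is nonnegative and does not increase as $\mathcal A$ grows. That is, $F$ is non-decreasing and submodular.* □

Adding variables one at a time gives two standard consequences. First, for all $\mathcal A$ and $\mathcal T$,

$$F(\mathcal T)-F(\mathcal A)\le F(\mathcal A\cup\mathcal T)-F(\mathcal A)\le\sum_{X\in\mathcal T\setminus\mathcal A}\Delta(X\mid\mathcal A),\tag{3.2}$$

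because each $X$ is added to a superset of $\mathcal A$. Second, for $\mathcal G\subseteq\mathcal O$,

$$F(\mathcal G)\ge\sum_{X\in\mathcal G}\Delta(X\mid\mathcal O\setminus X),\tag{3.3}$$

because in building $\mathcal G$ from $\emptyset$, each $X$ is added to a subset of $\mathcal O\setminus X$.

## 4 Greedy algorithms

The algorithms see marginal gains only through estimates $\hat\Delta(X\mid\mathcal A)$. Throughout this section, we fix $\xi\ge0$ and assume that **every estimate is within $\xi/k$ of the true gain**. Estimates may be negative and may change from round to round. Exact computation is the case $\xi=0$.

Each set is built one variable at a time, and its *score* $\hat F$ is the sum of the estimates with which its members entered. An enumerated set is built in any order. A sum of at most $k$ estimates errs by at most $\xi$, so each feasible set that we build satisfies

$$|\hat F(\mathcal A)-F(\mathcal A)|\le\xi.\tag{4.1}$$

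> **Algorithm 1:** Greedy completion of a feasible seed $\mathcal G$.
>
> Set $\mathcal A:=\mathcal G$ and $\mathcal P:=\mathcal W\setminus\mathcal G$. While $\mathcal P\ne\emptyset$ and $c(\mathcal A)<L$:
>
> 1. Compute $\hat\Delta(X\mid\mathcal A)$ for every $X\in\mathcal P$.
> 2. Remove from $\mathcal P$ a variable $Y$ maximizing $\hat\Delta(Y\mid\mathcal A)/c(Y)$.
> 3. If $c(\mathcal A)+c(Y)\le L$, *accept* $Y$ into $\mathcal A$. Otherwise *reject* it.
>
> Return $\mathcal A$.

We need one fact about this procedure: it competes with any target set $\mathcal T$ that leaves enough of the budget unused.

**Lemma 2.** *Let $\mathcal G\subseteq\mathcal T$ be feasible sets with*

$$c(\mathcal T)+c(X)\le L+1\quad\text{for all }X\in\mathcal T\setminus\mathcal G.\tag{4.2}$$

*Then the greedy completion of $\mathcal G$ has information gain at least*

$$\Big(1-\frac1e\Big)F(\mathcal T)+\frac1e\,F(\mathcal G)-3\xi.\qquad\square$$

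### 4.1 Unit costs

With unit costs and the empty seed, Algorithm 1 is the unit-cost algorithm of [7]. Here every feasible set satisfies Eq. (4.2), so an optimal set can serve as the target.

**Theorem 3.** *In the unit-cost case, the greedy completion of $\emptyset$ has information gain at least $(1-1/e)OPT-3\xi$.* □

### 4.2 General costs

For general costs, Krause and Guestrin use the partial enumeration method of [6, 11]. We carry out its final comparison of information gains by means of scores.

> **Algorithm 2:** Partial enumeration with seed size $d$.
>
> The *candidates* are the feasible sets with fewer than $d$ members, together with the greedy completions of the feasible sets with exactly $d$ members. Return a candidate of highest score.

An optimal set $\mathcal O$ may now violate Eq. (4.2). However, let $\mathcal C$ consist of its $d+1$ most expensive members. For *every* $Z\in\mathcal C$, the seed $\mathcal C\setminus Z$ and the target $\mathcal O\setminus Z$ satisfy the condition. Averaging Lemma 2 over $Z$ gives the guarantee.

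**Theorem 4.** *For every $d\ge2$, Algorithm 2 returns a feasible set with information gain at least $(1-1/e)OPT-5\xi$.* □

For $\xi=0$, Theorems 3 and 4 give the exact guarantees of [7, Theorems 6 and 7].

## 5 Sampling conditional entropies

By Eq. (3.1), a marginal gain is a difference of two entropies of the form $H(X\mid\mathcal B)$. Following [7], we estimate each of them by drawing $N$ fresh independent samples $\mathbf b$ of $\mathcal B$ and averaging the values $H(X\mid\mathcal B=\mathbf b)$.

Let $c_{inf}$ bound the time needed to draw one sample and to compute this value by inference in the model. Arithmetic operations are counted at unit cost. Let $K\ge2$ bound the domain sizes of the variables in $\mathcal W$. We can now state the main theorem.

**Theorem 5.** *Let $\varepsilon>0$ and $0<\delta<1$. For a suitable $N$, each of the following algorithms returns a feasible set $\hat{\mathcal A}$ which, with probability at least $1-\delta$, satisfies*

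$$F(\hat{\mathcal A})\ge(1-1/e)OPT-\varepsilon.$$

*(a) For unit costs, Algorithm 1 with the empty seed. It estimates $O(kn)$ conditional entropies and runs in time*

$$O\left(c_{inf}\;k\,n\left\lceil\Big(\frac{k\log K}{\varepsilon}\Big)^2\log\frac{kn}{\delta}\right\rceil\right).$$

*(b) For general costs, Algorithm 2 with any $d\ge2$. It estimates $O(n^{d+2})$ conditional entropies and runs in time*

$$O\left(c_{inf}\;n^{d+2}\left\lceil\Big(\frac{k\log K}{\varepsilon}\Big)^2\log\frac{n^{d+2}}{\delta}\right\rceil\right).\qquad\square$$

Since $k\le L$, part (a) contains Theorem 11 of [7], and part (b) contains Theorem 12, which is stated for $d\ge3$. As in those theorems, the error $\varepsilon$ is additive. Since also $k\le n$, the number of samples stays polynomial for fixed $d$ even when the costs are exponentially large.

## 6 Conclusions

We derived the guarantees of Krause and Guestrin from one greedy recurrence and one average. The only outside facts used are elementary properties of entropy [1] and Hoeffding's inequality [4]. The proof shows that partial enumeration need not find the most informative members of an optimal set. A random pair among its three most expensive members already achieves the factor $1-1/e$ in expectation. The arguments of Sec. 4 apply unchanged to every non-decreasing submodular function with $F(\emptyset)=0$.

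## Appendix

*Proof of Proposition 1.* Given $\mathcal U$, the members of $\mathcal U$ are constants, so all variables in $\mathcal V$ are conditionally independent. Hence

$$F(\mathcal A)=H(\mathcal A)-H(\mathcal A\mid\mathcal U)=H(\mathcal A)-\sum_{X\in\mathcal A}H(X\mid\mathcal U).$$

This gives $F(\emptyset)=0$ and, by the chain rule, Eq. (3.1). Conditioning does not increase entropy. Applied to $H(X\mid\mathcal A)$, this shows that $\Delta(X\mid\mathcal A)$ is non-increasing in $\mathcal A$. Applied to $F(\mathcal A)=H(\mathcal U)-H(\mathcal U\mid\mathcal A)$, it shows that $F$ is non-decreasing. □

*Proof of Lemma 2.* Put $D=F(\mathcal T)-F(\mathcal G)\ge0$ and $B=c(\mathcal T\setminus\mathcal G)$. For each set $\mathcal A$ held during the run, let

$$r(\mathcal A)=F(\mathcal T)-2\xi-\hat F(\mathcal A)$$

be the gap between its score and the shifted target. By Eq. (4.1), $r(\mathcal G)\le D$. It suffices to find one $\mathcal A$ with $r(\mathcal A)\le D/e$, since the output contains $\mathcal A$ and

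$$F(\mathcal A)\ge\hat F(\mathcal A)-\xi\ge F(\mathcal T)-D/e-3\xi.$$

Suppose instead that $r>D/e$ throughout the run. Then $D>0$, and so $B>0$.

Consider a set $\mathcal A$ of the run with $c(\mathcal A)<c(\mathcal T)$. The set $\mathcal T\setminus\mathcal A$ is nonempty, and each of its members fits, because $c(\mathcal A)+c(X)\le c(\mathcal T)-1+c(X)\le L$. None of them can have been rejected. The run therefore goes on to accept some next variable $Y$, in a round that begins with $\mathcal T\setminus\mathcal A\subseteq\mathcal P$. With the estimates of that round,

$$r(\mathcal A)\le F(\mathcal T)-F(\mathcal A)-\xi\le\sum_{X\in\mathcal T\setminus\mathcal A}\hat\Delta(X\mid\mathcal A)\le c(\mathcal T\setminus\mathcal A)\,\frac{\hat\Delta(Y\mid\mathcal A)}{c(Y)}.$$

The first step uses Eq. (4.1), the second uses Eq. (3.2) and $|\mathcal T|\le k$, and the third uses the choice of $Y$. Since $r(\mathcal A)>0$ and $c(\mathcal T\setminus\mathcal A)\le B$, it follows that

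$$r(\mathcal A\cup Y)=r(\mathcal A)-\hat\Delta(Y\mid\mathcal A)\le\Big(1-\frac{c(Y)}B\Big)r(\mathcal A)\le e^{-c(Y)/B}\,r(\mathcal A).$$

This applies to every acceptance until the cost reaches $c(\mathcal T)$, that is, until the accepted costs sum to at least $B$. At that point $r\le r(\mathcal G)/e\le D/e$, a contradiction. □

*Proof of Theorem 3.* Apply Lemma 2 with $\mathcal G=\emptyset$ and $\mathcal T$ optimal. □

*Proof of Theorem 4.* By Eq. (4.1), choosing by score loses at most $2\xi$. We therefore need a candidate with information gain at least $v=(1-1/e)OPT-3\xi$. Let $\mathcal O$ be optimal. If $|\mathcal O|\le d$, some candidate contains $\mathcal O$, and we are done.

Otherwise, let $\mathcal C$ consist of the $d+1$ most expensive members of $\mathcal O$, with ties broken arbitrarily. Write $\ell(X)=\Delta(X\mid\mathcal O\setminus X)\ge0$. For $Z\in\mathcal C$, take $\mathcal G=\mathcal C\setminus Z$ and $\mathcal T=\mathcal O\setminus Z$. Every $X\in\mathcal T\setminus\mathcal G$ costs at most $c(Z)$, so $c(\mathcal T)+c(X)\le c(\mathcal O)\le L$. By Lemma 2 and Eq. (3.3), the candidate $\mathcal A_Z$ grown from $\mathcal G$ satisfies

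$$F(\mathcal A_Z)\ge\Big(1-\frac1e\Big)\big(OPT-\ell(Z)\big)+\frac1e\sum_{X\in\mathcal C\setminus Z}\ell(X)-3\xi.$$

In the sum over $Z\in\mathcal C$, each $\ell(X)$ is subtracted once with weight $1-1/e$ and added $d$ times with weight $1/e$. Since $d+1\ge3>e$,

$$\sum_{Z\in\mathcal C}F(\mathcal A_Z)\ge(d+1)\,v+\frac{d+1-e}{e}\sum_{X\in\mathcal C}\ell(X)\ge(d+1)\,v.$$

Hence some $\mathcal A_Z$ has information gain at least $v$. □

*Proof of Theorem 5.* Each gain requires at most two entropies. In case (a), there are $k$ rounds with at most $n$ gains each, so at most $M=2kn$ entropies are estimated. In case (b), at most $n^d$ nonempty sets are enumerated. Scoring and completing one of size $j$ takes at most $j+(n-j)^2\le n^2$ gains, so at most $M=2n^{d+2}$ entropies are estimated. In either case, choose

$$N=\left\lceil50\Big(\frac{k\log K}{\varepsilon}\Big)^2\ln\frac{2M}{\delta}\right\rceil.$$

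Hoeffding's inequality [4] states that the average of $N$ independent random variables with values in $[0,R]$ deviates from its mean by more than $t$ with probability at most $2\exp(-2Nt^2/R^2)$. Conditioned on all earlier samples, each entropy estimate is such an average, with $R=\log K$ and with the true entropy as its mean. It therefore errs by more than $\varepsilon/(10k)$ with probability at most $\delta/M$.

By the union bound, with probability at least $1-\delta$ every estimated gain is within $\varepsilon/(5k)$ of the true gain. Theorems 3 and 4 then apply with $\xi=\varepsilon/5$. The running time is $O(c_{inf}MN)$, which gives the stated bounds. □

## References

[1] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[2] M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. arXiv:2007.04937, 2020.

[3] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36:133–156, 1978.

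[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[5] Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

[6] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70:39–45, 1999.

[7] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *UAI*, 2005. Posted on arXiv in 2012.

[8] A. Krause and C. Guestrin. A note on the budgeted maximization of submodular functions. Technical Report CMU-CALD-05-103, Carnegie Mellon University, 2005.

[9] A. Kulik, R. Schwartz, and H. Shachnai. A refined analysis of submodular greedy. arXiv:2102.12879, 2021.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

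[11] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32:41–43, 2004.

[12] C. Wang. A 1/2-approximation for budgeted $k$-submodular maximization. arXiv:2507.12875, 2025.

[13] L. A. Wolsey. Maximising real-valued submodular functions: primal and dual heuristics for location problems. *Mathematics of Operations Research*, 7:410–425, 1982.

[14] G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. "Bring your own greedy"+max: near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*, 2020.
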